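# Convergence of Pareto Minima for Nonsolid Cones: A Sharp Smoothness Threshold for Fredholm Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oppezzi and Rossi proved that, when the ordering cone has interior points, limits of approximate Pareto minima of a pointwise convergent, uniformly strongly lower semicontinuous sequence are weak minima. We extend this theorem to cones with empty interior and possibly infinite codimension. Suppose that the cone has relative interior points and that the sequence is also uniformly strongly upper semicontinuous. Suppose further that the limit function, taken modulo the span of the cone, is a $\mathcal C^s$ Fredholm map of index $i\ge0$ on an open subset of a separable Banach space. If $s\ge 1+i/2$, the limits are relative weak minima at all levels outside a fixed meager set; the Sard–Smale theorem would require $i+1$ derivatives. The threshold is sharp for every such cone of codimension at least two in a separable Banach space. If this codimension is finite, we also find the largest possible Hausdorff dimension of the exceptional set. A second theorem, under a condition on the derivative of the limit function, covers cones without relative interior, such as the positive cone of $l_2$. In infinite dimensions, both theorems require the perturbations to vanish locally uniformly and to be compact up to a term with small Lipschitz constant.

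**Key Words.** Vector optimization, nonsolid cones, stability of minima, Fredholm maps, Sard theorem.

## 1. Introduction

A limit of Pareto minima of converging functions $f_n$ need not be a Pareto minimum of the limit function $f$. Oppezzi and Rossi (Ref. 1, Theorem 4.3) showed that it is a weak minimum, provided that the convergence is pointwise, the sequence is uniformly strongly lower semicontinuous, and the ordering cone $C$ has interior points. Later, they treated variational convergences and improvement sets (Refs. 2–4). Stability under set convergence of the data is studied in Refs. 5–6, and Hölder-type estimates under containment conditions, also for nonsolid cones, in Ref. 7.

When $\operatorname{int}C=\emptyset$, weak minima are replaced by relative weak minima (Ref. 8). We ask whether the conclusion of Ref. 1 then survives, for nonconvex problems and without containment conditions. The difficulty is that strict domination is no longer an open relation. If $L$ is the closed span of $C$, two values can be compared only when they lie on the same *level*, that is, in the same class of $Y/L$. To preserve a domination, one has to solve a perturbed equation. The same difficulty occurs in scalar problems with finitely many uncertain equality constraints, which Ref. 9 treats by topological methods.

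Section 3 deals with closed convex pointed cones in Banach spaces and with $\mathcal C^1$ limits. At regular levels, and for the perturbations of Definition 2.5, it suffices that the sum of $C$ and the range of the derivative have interior points.

The main result, Theorem 4.2, concerns cones with relative interior and allows critical levels. Let the level map be Fredholm of index $i\ge0$ on a separable space, and let it be perturbed as in Definition 2.5. The critical levels form a meager set if the map has $i+1$ continuous derivatives (Ref. 10), but with less smoothness they may fill an open set (Ref. 11). We prove that smoothness of order $1+i/2$ suffices for the convergence theorem to hold outside a negligible set of levels. Section 5 shows that this order, and our dimension bound, are optimal. We have not found these two results in the literature. Their proofs use the local reduction of Smale, the Sard theorem of Federer and Moreira, and an idea of Kaufman.

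## 2. Preliminaries

Unless more is required, $X$ is a topological space and $Y$ is a real topological vector space. The cone $C\subset Y$ is always closed, convex, pointed, and different from $\{0\}$. We put $C_o=C\setminus\{0\}$ and write $y\le y'$ if $y'-y\in C$, and $y<y'$ if $y'-y\in C_o$. Note that $C+C_o\subset C_o$.

**Definition 2.1.** Let $L=\operatorname{cl}(C-C)$ and $Z=Y/L$, with quotient map $Q:Y\to Z$. The codimension of $C$ is $\dim Z$. The relative interior $\operatorname{ri}C$ is the interior of $C$ in $L$. The quasi relative interior (Ref. 12) is
$$\operatorname{qri}C=\{c\in C:\operatorname{cl}(C-\mathbb R_+c)=L\}.$$
The level maps of $f,f_n:X\to Y$ are $q=Q\circ f$ and $q_n=Q\circ f_n$.

We have $\operatorname{qri}C\subset C_o$, and $\operatorname{qri}C\neq\emptyset$ in separable Banach spaces. If $\operatorname{ri}C\ne\emptyset$, separation in $L$ gives $\operatorname{qri}C=\operatorname{ri}C$.

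**Definition 2.2.** A point $b\in Y$ is a $C$-minorant of $A\subset Y$ if $(b-C_o)\cap A=\emptyset$. A $C$-minorant belonging to $A$ is a Pareto minimum of $A$. A point $b\in A$ is a relative weak minimum of $A$ if
$$(b-\operatorname{qri}C)\cap A=\emptyset .$$

When $\operatorname{int}C\ne\emptyset$, the last notion is the weak $C$-minimum of Ref. 1.

**Definition 2.3.** A sequence $f_n:X\to Y$ is uniformly strongly lower [upper] $C$-semicontinuous if, for every $x_o\in X$ and every neighborhood $V$ of $0$, there is a neighborhood $U$ of $x_o$ such that
$$f_n(U)\subset f_n(x_o)+V+C\qquad[f_n(U)\subset f_n(x_o)+V-C],\qquad\forall n.$$

When $\operatorname{int}C\neq\emptyset$, this agrees with Ref. 1, Definition 4.1. Indeed, every neighborhood of $0$ meets $\operatorname{int}C$, and $\operatorname{int}C-\varepsilon$ is a neighborhood of $0$ for $\varepsilon\in\operatorname{int}C$. Since $Q(C)=\{0\}$, either property makes $(q_n)$ equicontinuous.

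**Definition 2.4.** A sequence $(x_n)$ in $X$ is asymptotically minimal for $(f_n)$ if there are $\delta_n\to0$ in $Y$ such that
$$b_n:=f_n(x_n)-\delta_n\quad\text{is a $C$-minorant of }f_n(X).\tag{1}$$

Pareto minimum points satisfy (1) with $\delta_n=0$. The approximate minimum points of Ref. 1, Theorem 4.3, also satisfy (1), because a point below a $C$-minorant is a $C$-minorant.

**Definition 2.5.** Let $X$ be open in a Banach space, and let $g,g_n$ be continuous maps from $X$ to a Banach space. We say that $g_n\to g$ admissibly if every point has a neighborhood on which $g_n\to g$ uniformly and
$$g_n-g=a_n+u_n,$$
where the Lipschitz constants of the $a_n$ tend to $0$, and each $u_n$ is continuous with relatively compact range.

**Remark 2.1.** If both spaces have finite dimension, every equicontinuous and pointwise convergent sequence converges admissibly: take a compact neighborhood and $a_n=0$.

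For $s=r+\alpha$, with an integer $r\ge1$ and $0\le\alpha<1$, a map is of class $\mathcal C^s$ if it is of class $\mathcal C^r$ and, when $\alpha>0$, its $r$th derivative is locally $\alpha$-Hölder. A $\mathcal C^1$ map is Fredholm of index $i$ if, at each point, the range of its derivative has finite codimension $d$, called the corank, and the kernel has dimension $i+d$. Every $\mathcal C^1$ map from $\mathbb R^{k+i}$ to $\mathbb R^k$ is of this kind.

## 3. Convergence at Regular Levels

In this section, $Y$ is a Banach space and $X$ is open in a Banach space $E$.

**Lemma 3.1.** See Ref. 13. Let $K$ be a closed convex cone, not necessarily pointed, in a Banach space. Let $A$ be a bounded linear operator from that space to $Y$ with $A(K)=Y$. Then there are $M>0$ and a continuous map $\gamma:Y\to K$ such that $A\gamma(y)=y$ and $\|\gamma(y)\|\le M\|y\|$ for all $y$.

The next proof first verifies the constraint qualification of Robinson (Ref. 14). It then uses a known method of solving perturbed equations, namely a continuous local inverse followed by a fixed-point argument; compare Refs. 15–16.

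**Theorem 3.1.** Let $f:X\to Y$ be of class $\mathcal C^1$ and let $f_n\to f$ admissibly. Let $(x_n)$ be asymptotically minimal, with a subsequence $x_{n_j}\to\bar x\in X$. Assume that, whenever $q(x)=q(\bar x)$,
$$q'(x)E=Z\qquad\text{and}\qquad\operatorname{int}\big(f'(x)E+C\big)\ne\emptyset .\tag{2}$$
Then $f(\bar x)$ is a relative weak minimum of $f(X)$, and $f_{n_j}(x_{n_j})\to f(\bar x)$.

**Proof.** We relabel the subsequence. By locally uniform convergence, $f_n(x_n)\to f(\bar x)$, so $b_n\to f(\bar x)$. Suppose that
$$c=f(\bar x)-f(x_o)\in\operatorname{qri}C$$
for some $x_o$. Then $q(x_o)=q(\bar x)$. Put $T=f'(x_o)$.

We claim that $c\in\operatorname{int}(TE+C)$. Otherwise, by (2) and separation, some nonzero $\ell\in Y^*$ is nonnegative on $TE+C$ and satisfies $\ell(c)\le0$. Then $\ell$ vanishes on $TE$. It is nonnegative on $C-\mathbb R_+c$, so it also vanishes on $L$. But $TE+L=Y$ by (2), a contradiction.

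Consequently, the operator $A(w,v,t)=Tw+v-tc$ maps $K=E\times C\times\mathbb R_+$ onto $Y$. We use the sum norm on the product and take $M,\gamma$ from Lemma 3.1.

Near $x_o$, write $f_n-f=a_n+u_n$ as in Definition 2.5. By moving a constant into $u_n$, we may assume that $a_n(x_o)=0$. Choose $0<\rho<1$ so small that, on the ball $\|w\|\le\rho$, the maps $u_n(x_o+w)$ tend uniformly to $0$ and
$$R_n(w)=f(x_o+w)-f(x_o)-Tw+a_n(x_o+w)$$
has Lipschitz constant at most $1/(2M)$ for large $n$. For such $n$ and $\xi=(w,v,t)$, put $F_n(\xi)=A\xi+R_n(w)$.

Let $B=\{y:\|y\|\le\rho/(2M)\}$. For $y\in B$, define
$$\xi_0=0,\qquad \xi_{l+1}=\xi_l+\gamma\big(y-F_n(\xi_l)\big).$$
If $w_l$ is the first component of $\xi_l$, then
$$y-F_n(\xi_{l+1})=R_n(w_l)-R_n(w_{l+1}).$$
By induction, $\xi_l\in K$, $\|\xi_l\|\le\rho$, and $\|y-F_n(\xi_l)\|\le2^{-l}\|y\|$. Hence the $\xi_l$ converge uniformly on $B$ to a continuous map $\xi(y)=(w(y),v(y),t(y))\in K$, with
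$$F_n(\xi(y))=y,\qquad\|\xi(y)\|\le\rho .$$

For large $n$, the continuous map
$$y\mapsto b_n-f(\bar x)-u_n(x_o+w(y))$$
sends $B$ into a compact subset of $B$. By the Schauder theorem, it has a fixed point $y$. At this point,
$$f_n(x_o+w)=f(x_o)+y-v+tc+u_n(x_o+w)=b_n-v-(1-t)c .$$
Since $v\in C$ and $t<1$, we get $f_n(x_o+w)<b_n$, contrary to (1). □

**Remark 3.1.**

(i) Suppose that $C-C$ is dense, as for the positive cones of $l_p$ and $L^p$. Then $Z=\{0\}$, and the first condition in (2) is void. The second holds whenever $f'(x)E$ has finite codimension. Indeed, this range is then closed, and the image of $C$ in $Y/f'(x)E$ is a convex cone spanning a finite-dimensional space. For these cones, the theorem therefore applies to every $\mathcal C^1$ Fredholm map $f$ and every $\bar x$.

(ii) The interior condition cannot be dropped. Let $f=T:E\to Y$ be any bounded linear operator which violates it and whose range meets $\operatorname{qri}C$. An example is $Tt=t(1/j)_{j\ge1}$, from $\mathbb R$ to $l_2$ with its positive cone. Then $f$ has no relative weak minimum. Choose $v\notin TE+C$ and any $\bar x$. The functions
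$$f_n(x)=Tx-\min\{1,\|x-\bar x\|\}\,v/n$$
converge admissibly to $f$, and $f_n(x)\le f_n(\bar x)$ only for $x=\bar x$.

(iii) Both requirements of Definition 2.5 are needed. Let $f$ be the identity of $l_2$, ordered by its positive cone. It satisfies (2) and has no relative weak minimum.

First, let $f_n$ replace the $n$th coordinate of $y$ by $-n^{-1}\sum_{j\ne n}2^{-j}y_j$. These operators are uniformly bounded, converge pointwise to $f$, and differ from $f$ by operators of rank one. Their ranges meet $C$ only at $0$, so all their values are Pareto minima.

Next, put $\theta_{nj}(y)=\max\{0,1-n\|(y_j,y_{j+1},\dots)\|\}$ and
$$(f_n(y))_j=y_j+2\theta_{nj}(y)|y_j|+2^{-j}\min\{1,\|y\|\}/n .$$
These maps are continuous, and $\|f_n(y)-y\|\le3/n$. For $y\ne0$, all sufficiently late coordinates of $f_n(y)$ are positive. Thus $f_n(0)=0$ is a Pareto minimum.

## 4. Critical Levels and Convergence

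We now let $Y$ be a topological vector space for which $Z$ is a Banach space. This holds if $Y$ is a Banach space or if $C$ has finite codimension. Differentiability will be required only of the level map $q$ of the limit function.

**Definition 4.1.** A subset of $Z$ is negligible if it is covered by countably many closed sets $F$ with the following property: for some finite-dimensional subspace $Z_F\ne\{0\}$, every translate of $F$ meets $Z_F$ in a Lebesgue null subset of $Z_F$.

Such sets $F$ have empty interior, so negligible sets are meager. If $\dim Z<\infty$, they are also Lebesgue null, by the Fubini theorem.

**Lemma 4.1.** See Ref. 17, Theorem 3.4.3, for integer $s$, and Ref. 18 in general. Let $h$ be a $\mathcal C^s$ map, $s\geq 1$, from an open subset of $\mathbb R^m$ to $\mathbb R^d$. Let $0\le p<\min\{m,d\}$ be an integer. Then $h(\{\operatorname{rank}h'\le p\})$ has zero Hausdorff measure of dimension $p+(m-p)/s$.

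In the Sard theorem, the points of corank one are responsible for the order $i+1$. We treat them by a separate argument, which needs only one derivative. For $k\ge2$, put
$$D(k,i,s)=\min\Big\{k,\ \max\Big\{k-1,\ k-2+\frac{i+2}{s}\Big\}\Big\}.$$

**Theorem 4.1.** Let $X$ be open in a separable Banach space $E$, let $Z\neq\{0\}$, and let $q:X\to Z$ be a $\mathcal C^s$ Fredholm map of index $i\ge0$, with $s\ge1$. There is a set $N\subset Z$ with the following properties.

(a) Let $q(x_o)\notin N$ and let $U$ be a neighborhood of $x_o$. If $q_n\to q$ admissibly and $z_n\to q(x_o)$, then $z_n\in q_n(U)$ for all large $n$.

(b) If $s\ge1+i/2$, then $N$ is negligible.

(c) If $2\le k=\dim Z<\infty$, then the Hausdorff dimension of $N$ is at most $D(k,i,s)$.

**Proof.** *Step 1: Local coordinates.* We use the reduction of Ref. 10. Given $x\in X$, let $d$ be the larger of $1$ and the corank at $x$. Choose a topological splitting $Z=Z_0\oplus Z_1$, with $\dim Z_1=d$ and projection $P$ onto $Z_0$, such that $Pq'(x)$ is onto. The kernel of $Pq'(x)$ has dimension $i+d$. Let $\Pi$ be a continuous projection onto this kernel.

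Apply the inverse function theorem to $x'\mapsto(Pq(x'),\Pi(x'-x))$. We obtain open balls $T\subset Z_0$, $B\subset\mathbb R^{i+d}$ and a $\mathcal C^s$ diffeomorphism $\Phi$ of $T\times B$ onto a neighborhood of $x$, such that
$$q(\Phi(t,w))=(t,h(t,w)),\qquad h(t,w)\in Z_1\cong\mathbb R^d .$$
After shrinking the balls, $\Phi$ and $h$ are Lipschitz and of class $\mathcal C^s$ on a neighborhood of $\operatorname{cl}T\times\operatorname{cl}B$. The corank of $q$ at $\Phi(t,w)$ is $d-\operatorname{rank}\partial_wh(t,w)$.

Let $X_1$ be the set of points of corank at most one, and let $X_2=X\setminus X_1$. Since $E$ is separable, countably many charts with $d=1$ cover $X_1$, and countably many charts with $d\ge2$ cover $X_2$.

*Step 2: The set $N$.* For each selected chart with $d=1$, and each closed ball $B'\subset B$ with rational center and radius, consider the graphs in $Z_0\oplus Z_1$ of the Lipschitz functions
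$$t\mapsto\min_{w\in B'}h(t,w),\qquad t\mapsto\max_{w\in B'}h(t,w),\qquad t\in\operatorname{cl}T.\tag{3}$$
Let $N$ be the union of these countably many graphs and of $q(X_2)$.

Each graph is closed and meets every line parallel to $Z_1$ at most once. Hence it is negligible. When $\dim Z=k<\infty$, its dimension is at most $k-1$.

For a selected chart with $d\geq2$, put
$$F=\{(t,h(t,w)):\ t\in\operatorname{cl}T,\ w\in\operatorname{cl}B,\ \operatorname{rank}\partial_wh(t,w)\le d-2\}.$$
These sets cover $q(X_2)$, and they are closed because $\operatorname{cl}B$ is compact. By Lemma 4.1, applied to $h(t,\cdot)$, each section of $F$ parallel to $Z_1$ has zero measure of dimension $d-2+(i+2)/s$. If $s\ge1+i/2$, this number is at most $d$, which proves (b).

If $2\le k=\dim Z<\infty$, then $\dim E=k+i$. Lemma 4.1, applied to $q$ itself, bounds the dimension of $q(X_2)$ by $k-2+(i+2)/s$. This proves (c).

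*Step 3: Solvability.* Let $q(x_o)\notin N$. Then $x_o\in X_1$, so $x_o=\Phi(t_o,w_o)$ in a selected chart with $d=1$. Put $h_o=h(t_o,w_o)$. The point $w_o$ is neither a local minimum nor a local maximum of $h(t_o,\cdot)$, since otherwise $q(x_o)$ would lie on one of the graphs (3).

We may assume that the conditions of Definition 2.5 hold on $U$. Choose $w_-,w_+$ close to $w_o$ with $h(t_o,w_-)<h_o<h(t_o,w_+)$. Let $w(\tau)$, $-1\le\tau\le1$, run affinely from $w_-$ to $w_+$. For suitable $\rho,\eta>0$, the Lipschitz map $\Psi(t,\tau)=\Phi(t,w(\tau))$ sends
$$K=\{t:\|t-t_o\|\le\rho\}\times[-1,1]$$
into $U$, and
$$h(t,w_-)<h_o-\eta,\qquad h(t,w_+)>h_o+\eta,\qquad\text{if }\|t-t_o\|\le\rho .\tag{4}$$

Let $v_n^0,v_n^1$ be the components in $Z_0,Z_1$ of
$$(q_n-q)\circ\Psi-(z_n-q(x_o)).$$
They tend uniformly to $0$ on $K$. Put
$$\Delta_n(t,\tau)=h(t,w(\tau))-h_o+v_n^1(t,\tau).$$
The equation $q_n(\Psi(t,\tau))=z_n$ is equivalent to
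$$t=t_o-v_n^0(t,\tau),\qquad\Delta_n(t,\tau)=0.\tag{5}$$

Let $\pi$ be the nearest-point map of $\mathbb R$ onto $[-1,1]$, and define
$$H_n(t,\tau)=\big(t_o-v_n^0(t,\tau),\ \pi(\tau-\Delta_n(t,\tau))\big).$$
For large $n$, $H_n$ maps $K$ into itself. Writing $q_n-q=a_n+u_n$, we see that $H_n$ is the sum of $(-Pa_n\circ\Psi,0)$, which is a contraction for large $n$, and a continuous map with relatively compact range. By the Darbo theorem (Ref. 19), such a self-map of a nonempty closed bounded convex subset of a Banach space has a fixed point $(t,\tau)$.

By (4), for large $n$ we have $\Delta_n(\cdot,1)>0$ and $\Delta_n(\cdot,-1)<0$. This excludes $\tau=\pm1$. For $|\tau|<1$, the equality $\tau=\pi(\tau-\Delta_n)$ forces $\Delta_n=0$. Thus (5) holds, and (a) follows. □

**Theorem 4.2.** Let $\operatorname{ri}C\ne\emptyset$. Let $f_n:X\to Y$ be uniformly strongly lower and upper $C$-semicontinuous and pointwise convergent to $f$. In each of the cases below, there is a set $N\subset Z$, depending only on $q$, with this property: if $(x_n)$ is asymptotically minimal, $x_{n_j}\to\bar x\in X$, and $q(\bar x)\notin N$, then $f(\bar x)$ is a relative weak minimum of $f(X)$.

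(i) If $Z=\{0\}$, then $N=\emptyset$, and upper semicontinuity is not needed for this property.

(ii) If $\dim Z=1$ and $X$ is second countable and locally connected, then $N$ is countable.

(iii) Let $\dim Z\ge2$, possibly infinite, and let $X$ be open in a separable Banach space. Let $q$ be a $\mathcal C^s$ Fredholm map of index $i\ge0$. If $\dim Z=\infty$, assume also that $q_n\to q$ admissibly. Then $N$ is negligible provided that
$$s\ge1+i/2 .$$
If $k=\dim Z<\infty$, then for every $s\ge1$ the Hausdorff dimension of $N$ is at most $D(k,i,s)$.

Moreover, if $C$ is normal and both semicontinuity assumptions hold, then $f_{n_j}(x_{n_j})\to f(\bar x)$, whether or not $q(\bar x)\in N$.

Case (i) and the assertion on values are due to Ref. 1. We include them because the proof covers them.

**Proof.** We relabel the subsequence. In case (iii), take $N$ from Theorem 4.1. If $\dim Z<\infty$, then $X$ has finite dimension, and $q_n\to q$ admissibly by Remark 2.1.

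In case (ii), identify $Z$ with $\mathbb R$ and let $N$ be the set of local extreme values of $q$. As is well known, $N$ is countable, since each such value is the infimum or supremum of $q$ on a member of a countable base. If $q(x_o)\notin N$, every connected neighborhood of $x_o$ contains points $x_\pm$ with $q(x_-)<q(x_o)<q(x_+)$. If $z_n\to q(x_o)$, then $q_n(x_-)<z_n<q_n(x_+)$ for large $n$, so $q_n$ takes the value $z_n$ in that neighborhood.

Thus, in cases (ii) and (iii), for every neighborhood $U$ of a point $x_o$,
$$z_n\to q(x_o)\notin N\quad\Longrightarrow\quad z_n\in q_n(U)\ \text{ for large }n.\tag{6}$$

Now let $q(\bar x)\notin N$, and suppose that
$$c=f(\bar x)-f(x_o)\in\operatorname{ri}C .$$
Then $q(x_o)=q(\bar x)$. Choose a neighborhood $V$ of $0$ with $(c+V)\cap L\subset\operatorname{ri}C$, and a balanced neighborhood $W$ of $0$ whose fivefold sum lies in $V$. By lower semicontinuity, pointwise convergence, and $\delta_n\to0$,
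$$b_n\in f(\bar x)+W+W+W+C\quad\text{for large }n.$$
In cases (ii) and (iii), upper semicontinuity gives a neighborhood $U$ of $x_o$ such that
$$f_n(U)\subset f(x_o)+W+W-C\quad\text{for large }n.$$
In case (i), the same inclusion holds with $U=\{x_o\}$. Therefore, in all cases and for large $n$,
$$b_n-f_n(U)\subset c+V+C.\tag{7}$$

Since $(q_n)$ is equicontinuous and pointwise convergent, $Qb_n\to q(\bar x)=q(x_o)$. For large $n$, there is then $x_n'\in U$ with $q_n(x_n')=Qb_n$. This follows from (6) in cases (ii) and (iii), and is trivial in case (i). By (7),
$$b_n-f_n(x_n')=c+v+c',\qquad v\in V,\quad c'\in C .$$
The left side lies in $L$. Hence $c+v\in L$, and so $c+v\in\operatorname{ri}C\subset C_o$. It follows that $f_n(x_n')<b_n$, contrary to (1).

Finally, normality means that the neighborhoods $V$ of $0$ with $V=(V+C)\cap(V-C)$ form a base. For such $V$, the two semicontinuity assumptions give $f_n(x_n)-f_n(\bar x)\in V$ for large $n$. Thus $f_n(x_n)\to f(\bar x)$. □

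**Remark 4.1.** In the first two examples, $Y=\mathbb R^2$ and $C=\mathbb R_+\times\{0\}$.

(i) Exceptional levels occur even for a constant sequence of polynomials. Let $f_n(x)=f(x)=(x,x^3-3x)$ on $\mathbb R$. The point $2+1/n$ is alone on its level, so it is a Pareto minimum point. However, $f(2)-f(-1)=(3,0)\in\operatorname{ri}C$.

(ii) Upper semicontinuity cannot be omitted in codimension one. Let $f$ be the identity of $\mathbb R^2$, which has no relative weak minimum. Given any $\bar z$, take $z_n\to\bar z$ and continuous $\psi_n:\mathbb R\to[0,1]$ with disjoint supports and $\psi_n(z_n)=1$. Put
$$f_n(a,z)=\big(a+\psi_n(z)(|a|-a),\,z\big).$$
The added term is nonnegative and, at each point, vanishes for all $n$ but at most one. So $(f_n)$ is uniformly strongly lower $C$-semicontinuous and tends pointwise to $f$. Yet $(0,z_n)$ is a Pareto minimum point of $f_n$.

(iii) Admissibility cannot be omitted in infinite codimension. Let $X=Y=\mathbb R\times l_2$, $C=\mathbb R_+\times\{0\}$, and let $f$ be the identity, so that $q$ is linear of index one. The uniformly bounded operators
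$$f_n(a,z)=\big(a,(z_1,\dots,z_n,a/n,0,\dots)\big)$$
tend pointwise to $f$, and all their values are Pareto minima.

## 5. Sharpness of the Threshold

The following construction adapts the idea of Kaufman's singular map of a cube onto a square (Ref. 20).

**Lemma 5.1.** Let $\nu\ge2$ be an integer and let $s\ge1$. There is a $\mathcal C^s$ map $G:\mathbb R^\nu\to\mathbb R^2$, of period one in the first variable, such that:

(a) $G$ is a uniform limit of $\mathcal C^\infty$ maps $G_n$ whose ranges are Lebesgue null;

(b) $G(\mathbb R^\nu)$ has Hausdorff dimension at least $\min\{2,\max\{1,\nu/s\}\}$;

(c) $G(\mathbb R^\nu)\supset[0,1]^2$ if $s<\nu/2$.

**Proof.** Fix an integer $p\ge2$, and put
$$\lambda=1/(2p),\qquad\beta=\lceil(3p)^s\rceil,\qquad m=\min\{p^\nu,\beta^2\}.$$
Divide $I=[0,1]^\nu$ into $p^\nu$ equal cubes and select $m$ of them. Let $I_1,\dots,I_m$ be the concentric closed cubes of side $\lambda$, and let $S_l$ be the homothety of ratio $\lambda$ mapping $I$ onto $I_l$. Take $\mathcal C^\infty$ functions $\psi_l$ with values in $[0,1]$, equal to $1$ on $I_l$ and supported in the interior of the $l$th selected cube. Choose distinct points
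$$v_1,\dots,v_m\in\{0,1/\beta,\dots,(\beta-1)/\beta\}^2,$$
and set $\varphi=\sum_l\psi_lv_l$.

For a word $\omega=(l_1,\dots,l_j)$, let $S_\omega=S_{l_1}\circ\dots\circ S_{l_j}$; the empty word gives the identity. Define
$$\varphi_j=\beta^{-j}\sum_{|\omega|=j}\varphi\circ S_\omega^{-1},\qquad g_p=\sum_{j\ge0}\varphi_j .$$
The terms of $\varphi_j$ are supported in the disjoint cubes $S_\omega(I)$. So, for each integer $r\geq0$, the $r$th derivative of $\varphi_j$ is bounded by $\beta^{-j}\lambda^{-rj}$ times a constant independent of $j$. By interpolation between consecutive integers, the $\mathcal C^s$ norm of $\varphi_j$ is at most a constant times
$$(\beta^{-1}\lambda^{-s})^j\le(2/3)^{sj}.$$
Hence $g_p$ is of class $\mathcal C^s$. Its support lies in the interior of $I$.

The range of each partial sum $\sum_{j<J}\varphi_j$ is contained in finitely many segments. Indeed, for $w\in I$, let $\omega$ be the longest word of length less than $J$ with $w\in S_\omega(I)$. The terms with $j<|\omega|$ equal $\beta^{-j}v_{l_{j+1}}$ and so depend only on $\omega$. The term with $j=|\omega|$ lies in $\beta^{-j}\bigcup_l[0,v_l]$. The remaining terms vanish.

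On the other hand, let $(l_1,l_2,\dots)$ be an infinite word. At the common point of the cubes $S_{(l_1,\dots,l_j)}(I)$, the value of $g_p$ is
$$\sum_{j\ge0}\beta^{-j}v_{l_{j+1}}.$$
These values form the self-similar set generated by the maps $z\mapsto v_l+z/\beta$. The open set condition holds, so this set has dimension $\log m/\log\beta$ (Ref. 21, Chapter 9). As $p\to\infty$, this number tends to $\min\{2,\nu/s\}$. If $s<\nu/2$, then $m=\beta^2$ for large $p$, and the set is $[0,1]^2$.

With $e_1,e_2$ the first two coordinate vectors, put
$$G(w)=\sum_{p\ge2}\ \sum_{l\in\mathbb Z}g_p(w-le_1-pe_2).$$
The supports are disjoint and locally finite. Thus $G$ is of class $\mathcal C^s$, is periodic, and satisfies (c). Its range has dimension at least $\min\{2,\nu/s\}$. The range is also connected and not a point, so its dimension is at least $1$. This gives (b). To obtain $G_n$, replace each $g_p$ by a partial sum within uniform distance $1/n$. The range of $G_n$ lies in countably many segments, which gives (a). □

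**Theorem 5.1.** Let $Y$ be a separable Banach space, with $\operatorname{ri}C\ne\emptyset$ and $2\le\dim Z\le\infty$. Let $i\ge0$ be an integer and let $s\ge1$. There are a separable Banach space $X$ and a continuous $f:X\to Y$, whose level map is a $\mathcal C^s$ Fredholm map of index $i$, such that:

(a) $f(X)$ has no relative weak minimum;

(b) every $\bar x\in X$ is a limit of Pareto minimum points of some uniformly convergent sequence $f_n\to f$ of continuous functions, with $q_n\to q$ admissibly;

(c) $q(X)$ has interior points if $s<1+i/2$;

(d) $q(X)$ has Hausdorff dimension $D(k,i,s)$ if $k=\dim Z<\infty$.

The sequences in (b) are equicontinuous, so they satisfy both semicontinuity assumptions. Hence every set $N$ with the property in Theorem 4.2 contains $q(X)$. Neither the threshold nor the dimension bound in Theorem 4.2(iii) can therefore be improved.

**Proof.** Write $Z=Z_0\oplus\mathbb R^2$, put $\nu=i+2$ and $X=Z_0\times\mathbb R^\nu$, and take $G$ from Lemma 5.1. By Lemma 3.1, applied to $Q$, there is a continuous $\sigma:Z_0\to Y$ with $Q\sigma(t)=t$. Let $J:\mathbb R^2\to Y$ be linear with $QJz=z$, and fix $e\in\operatorname{ri}C$. Define
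$$f(t,w)=w_1e+\sigma(t)+JG(w).$$
Then $q(t,w)=(t,G(w))$ is a $\mathcal C^s$ Fredholm map of index $\nu-2=i$. Since $f(t,w-e_1)=f(t,w)-e$, assertion (a) holds.

Fix $\bar x=(\bar t,\bar w)$. By Lemma 5.1(a), we can choose $z_n\notin G_n(\mathbb R^\nu)$ with $|z_n-G_n(\bar w)|<1/n$. Put
$$\widetilde G_n(w)=G_n(w)+\max\{0,1-n|w-\bar w|\}\,\big(z_n-G_n(\bar w)\big),$$
$$f_n(t,w)=w_1e+\sigma(t)+J\widetilde G_n(w).$$
Then $f_n\to f$ uniformly. The differences $q_n-q$ are bounded and take values in $\mathbb R^2$, so $q_n\to q$ admissibly.

The closed set $\widetilde G_n^{-1}(z_n)$ contains $\bar w$ and lies within distance $1/n$ of it. Let $w^n$ minimize the first coordinate on this compact set, and put $x_n=(\bar t,w^n)$. Then $x_n\to\bar x$.

Suppose that $f_n(t,w)\le f_n(x_n)$. Applying $Q$, we get $t=\bar t$ and $\widetilde G_n(w)=z_n$. Hence
$$f_n(x_n)-f_n(t,w)=(w_1^n-w_1)e\in C\cap(-C)=\{0\}.$$
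So $x_n$ is a Pareto minimum point of $f_n$, and (b) is proved.

Finally, $q(X)=Z_0\times G(\mathbb R^\nu)$, so (c) follows from Lemma 5.1(c). If $k<\infty$, then Lemma 5.1(b) and the product inequality for Hausdorff dimension (Ref. 21, Chapter 7) show that $q(X)$ has dimension at least $D(k,i,s)$. The opposite inequality follows from (a), (b), and Theorem 4.2. □
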